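# Learning the Task Tree under Arbitrary Designs in Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A known tree over the tasks can greatly improve multi-task learning (MTL). We ask how much of this gain is lost when the tree must be learned. We study linear regression with $m$ tasks and $d$ features, where each task has its own fixed design and its parameter is a sum of Gaussian components along a path of an unknown tree. We give a polynomial-time method with no tuning parameter that learns the tree, including its number of layers. Its prediction risk exceeds that of the Bayes oracle who knows the tree by $\tilde O(\Lambda\sqrt d)$ per task, where $\Lambda$ is a signal-to-noise ratio. Learning the tasks separately can lose order $d$. The designs are arbitrary, and the tree may have any depth, need not be separated, and need not be identifiable. The proof rests on a block $\ell_1$ bound for the precision matrix of a tree model that holds for every design. Under the planted clique conjecture, the exponent $1/2$ is optimal for polynomial time when $m\ge d$, although exponential time achieves a logarithmic loss. We also give two results in which the signal strength enters the risk only through its logarithm.

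**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**Keywords:** Multi-Task Learning, Task Tree, Oracle Inequality

## 1. INTRODUCTION

Multi-task learning (MTL) fits related prediction problems together, so that each can borrow data from the others. A tree is a natural description of who should borrow from whom.

Methods that use a tree fall into two categories. Those in the first take the tree as input [13, 17]. Those in the second estimate it. Daumé [7] does so by approximate Bayesian inference. The TAT model of Han and Zhang [14] writes the parameter matrix as a sum of $H$ layers with nested groups, and its authors leave the automatic choice of $H$ open. The aim of the second category is to obtain the benefit of the first without its input.

The main obstacle to proving this is the designs. If all tasks share one orthogonal design, the $d$ features provide $d$ independent looks at the tree. In MTL, however, each task has its own data matrix, often with fewer rows than columns. Two tasks may observe unrelated directions, and then their data say nothing about how close they are. The guarantees we know for learning groups or trees exclude this through eigenvalue, isotropy or separation conditions.

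In this paper, we show that these conditions are unnecessary. The relations that the data cannot reveal are, in total, worth little even to an oracle. We measure performance by the *regret*, the excess prediction risk over the oracle who knows the tree. Up to logarithmic factors, our upper bounds are as follows, and each holds for all designs.

| Unknown structure | Time | Regret per task | Result |
|---|---|---|---|
| Any tree | polynomial | $\Lambda\sqrt d$ | Theorem 1 |
| Any tree | exponential in $k$ | $d/k+k$ | Theorem 2 |
| Any tree | exponential in $m$ | $1$ | Theorem 2 |
| Groups, with known variances | polynomial | $\sqrt d$ | Theorem 3 |

Theorem 1 is the main result. Theorem 4 shows that, under the planted clique conjecture, polynomial time cannot reach $d^{1/2-\beta}$ for any $\beta>0$.

**Table 1: Notations**

| Notation | Description |
|---|---|
| $M_{ij}$, $M_{AB}$, $M_A$ | Blocks of $M$ for tasks $i,j$, for task sets $A,B$, and for $A,A$. |
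| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_F$, $\langle\cdot,\cdot\rangle$ | Euclidean or operator norm, Frobenius norm, inner product. |
| $\sigma_j(X)$ | The $j$th largest singular value, taken as zero beyond the rank. |
| $C$ | An absolute constant that may change between occurrences. |
| $s$ | $\lceil\sqrt d\,\rceil$. Throughout, $m,d\ge2$. |

## 2. THE MODEL

**Definition 1 (Task Tree).** A task tree is a rooted tree whose leaves are the tasks and whose edges have lengths $\tau_e\ge0$. Each edge carries an independent component $\xi_e\sim\mathcal N(0,\tau_eI_d)$. The parameter $w_i$ is the sum of the components on the path from the root to task $i$. The *tree matrix* $\Sigma$ has as its entry $\Sigma_{ij}$ the length shared by the paths of $i$ and $j$. A *clade* is the set of tasks below an edge.

Collecting the components by depth gives the layered decomposition of [14]. By adding edges of length zero, we always take the tree to be binary, with one edge leaving the root. It then has $2m-1$ edges and one of at most $(2m)^m$ shapes.

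Task $i$ observes
$$y_i=X_iw_i+\epsilon_i,$$
where $X_i\in\mathbb R^{n_i\times d}$ is any fixed matrix. The noise is independent Gaussian with known variance, which we scale to $1$.

We rotate $y_i$ by the left singular vectors of $X_i$ and delete the coordinates that are pure noise. So we may assume that the rows of $X_i$ are nonzero, orthogonal and sorted by decreasing norm, and that $n_i\le d$. Every vector of fitted values then equals $X_i\hat w_i$ for some $\hat w_i$.

The stacked observation $y$ is centered Gaussian. Its covariance and precision matrices are
$$K=K(\Sigma)=I+\big[\Sigma_{ij}X_iX_j^T\big]_{ij},\qquad Q=K^{-1}\preceq I. \tag{1}$$
Let $f=(X_iw_i)_i$. An oracle who knows $\Sigma$ minimizes the prediction risk by the posterior mean $f^\circ=y-Qy$. This is the fit of the tree-regularized problem
$$\min_{\xi}\ \sum_i\Vert y_i-X_iw_i\Vert^2+\sum_e\Vert\xi_e\Vert^2/\tau_e. \tag{2}$$
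The regret of an estimator $\hat f$ is
$$\mathrm{Reg}=\mathbb E\Vert\hat f-f\Vert^2-\mathbb E\Vert f^\circ-f\Vert^2=\mathbb E\Vert\hat f-f^\circ\Vert^2 .$$
For example, if $X_i=I$ and all tasks share one $\mathcal N(0,I)$ vector, learning them separately has regret of order $md$.

We define
$$\Lambda=1+\max_i\ \Sigma_{ii}\,\sigma_{s+1}(X_i)^2,\qquad \ell=\log(md\Lambda).$$
The largest $s$ singular values of each design do not affect $\Lambda$. For typical standardized designs with $n_i=O(d)$, $\Lambda$ has the order of $1+\max_i\mathbb E\Vert w_i\Vert^2$, the usual signal-to-noise ratio.

## 3. LEARNING PROCEDURE

We first set aside the top $s$ rows of each task, or all its rows if it has fewer. We predict those rows by their observed values. In the rest of this section, $X_i$ and $y_i$ denote the remaining rows.

### 3.1 Fitting the Tree

The overlap of two designs is $F_{ij}=\Vert X_iX_j^T\Vert_F$. When $F_{ij}>0$, an unbiased estimate of $\Sigma_{ij}$ is
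$$S_{ij}=\frac{y_i^TX_iX_j^Ty_j-\mathbf 1\{i=j\}\Vert X_i\Vert_F^2}{F_{ij}^2}.$$
Its accuracy is about $\Lambda/F_{ij}$, which can vary arbitrarily between pairs. For a tolerance $\lambda$, we look for a tree matrix $\Sigma'$ with
$$F_{ij}\,|\Sigma'_{ij}-S_{ij}|\le\lambda\quad\text{whenever }F_{ij}>0. \tag{3}$$
This is the sandwich problem of Farach, Kannan and Warnow [11], and single linkage solves it. Put $a_{ij}=\max(S_{ij}-\lambda/F_{ij},0)$, with $a_{ij}=0$ if $F_{ij}=0$. Define
$$\Sigma^\lambda_{ij}=\max_{r\ge1}\ \max_{i=i_0,i_1,\dots,i_r=j}\ \min_{1\le q\le r}a_{i_{q-1}i_q}. \tag{4}$$

**Lemma 1.** *$\Sigma^\lambda$ is a tree matrix. If any tree matrix satisfies (3), then $\Sigma^\lambda$ does.*

### 3.2 Cutting the Tree

For a partition $\mathcal G$ of the tasks, let $Q_{\mathcal G}$ be the block diagonal matrix with blocks $K_G^{-1}$, $G\in\mathcal G$. It corresponds to the tree matrix obtained by setting the entries between groups to zero.

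**Lemma 2.** *Fix a task tree.*

1. *For every clade $V$, the block $K_{VV^c}$ has rank at most $d$.*
2. *For every set $U$ of at least two tasks, some clade $V$ satisfies $|U|/3\le|U\cap V|\le2|U|/3$.*
3. *Split the tasks recursively in this way until every group has at most $k$ tasks. The resulting partition satisfies $\operatorname{tr}Q-\operatorname{tr}Q_{\mathcal G}\le6md/k$.*

**Algorithm 1** Learning the task tree and the parameters.

1. Set aside the top $s$ rows of each task, and compute all $F_{ij}$ and $S_{ij}$.
2. Let $\hat\Sigma=\Sigma^\lambda$ for the first $\lambda\in\{1,2,4,\dots\}$ at which $\Sigma^\lambda$ satisfies (3).
3. Split the tree of $\hat\Sigma$ into groups of at most $s$ tasks, as in Lemma 2.
4. In each group $G$, solve problem (2) with the tree of $\hat\Sigma_G$.

Step 3 lets us control the effect of using the same data in steps 2 and 4.

### 3.3 Time Complexity

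After the singular value decompositions, the overlaps cost $O(md^3+m^2d^2)$, because $F_{ij}^2=\langle X_i^TX_i,X_j^TX_j\rangle$. Eq. (4) costs $O(m^3)$ for each $\lambda$. The search stops once $\lambda\ge\max F_{ij}|S_{ij}|$ at the latest, since the zero matrix is then feasible. Step 4 solves one linear system per group.

## 4. THEORETICAL ANALYSIS

### 4.1 The Main Result

**Theorem 1.** *For every task tree and all designs, Algorithm 1 satisfies*
$$\mathrm{Reg}\le C\,\Lambda\,m\sqrt d\;\ell^2 .$$
*Moreover, with probability at least $1-Ce^{-4\ell}$,*
$$F_{ij}\,|\hat\Sigma_{ij}-\Sigma_{ij}|\le C\Lambda\ell\quad\text{for all }i,j. \tag{5}$$

Thus the risk is $1+o(1)$ times that of the oracle whenever the oracle's risk per task is much larger than $\Lambda\sqrt d\,\ell^2$. The algorithm is not told $\Lambda$, the variances or the number of layers.

Eq. (5) also gives recovery when the data allow it. Suppose that all $F_{ij}\ge F$. Then every clade whose edge is longer than $2C\Lambda\ell/F$ is a clade of the learned tree, as one sees by thresholding $\hat\Sigma$ at the midpoint of that edge.

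In general, (5) allows an error of order $\Lambda\ell$ in each of the $m^2$ blocks of $K$, and it says nothing about $\Sigma_{ij}$ for pairs with little overlap. The next lemma explains why these errors do not add up.

**Lemma 3.** *For every task tree, all designs and $p\in\{1,2\}$,*
$$\sum_{i,j}\Vert(Q^p)_{ij}\Vert_F\le C\,m\sqrt d\,\log(2m).$$

Call two tree matrices *$\delta$-close* if their covariances satisfy $\Vert K_{ij}-K'_{ij}\Vert_F\le\delta$ for all $i,j$. The two trees may have entirely different shapes.

**Lemma 4.** *If two tree matrices are $\delta$-close, then both $|\operatorname{tr}Q-\operatorname{tr}Q'|$ and $\operatorname{tr}[(Q-Q')K(Q-Q')]$ are at most $C\delta\,m\sqrt d\,\log(2m)$.*

### 4.2 Strong Signals

Theorem 1 is informative for $\Lambda$ up to about $\sqrt d$. The next two results remain informative for far stronger signals, and they set no rows aside. Suppose that a bound $\bar\tau\ge\max_i\Sigma_{ii}$ is known, and put
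$$\bar\Lambda=1+\bar\tau\max_i\Vert X_i\Vert^2,\qquad \bar\ell=\log(md\bar\Lambda).$$

**Theorem 2.** *For each $1\le k\le m$, there is an estimator with running time $(md\bar\Lambda)^{O(k)}$ and $\mathrm{Reg}\le Cm(d/k+k\bar\ell)$ for all such trees and all designs. There is also an estimator with running time $(md\bar\Lambda)^{O(m)}$ and $\mathrm{Reg}\le Cm\bar\ell$.*

Next we consider task grouping [16]. Here $w_i=\theta_{c(i)}+u_i$ for an unknown assignment $c$ to any number of groups. The vectors $\theta_c\sim\mathcal N(0,\tau_1I)$ and $u_i\sim\mathcal N(0,\tau_2I)$ are independent, and $\tau_1,\tau_2$ are known. Let $p_A$ be the density of $y_A$ when all tasks of $A$ lie in one group.

**Algorithm 2** Learning task groups.

1. Start with the partition into single tasks.
2. While two parts $A,B$ satisfy $\log\frac{p_{A\cup B}(y_{A\cup B})}{p_A(y_A)\,p_B(y_B)}>6(|A|+|B|)\bar\ell$, merge them.
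3. In each part, return the posterior mean that treats the part as one group.

**Theorem 3.** *For every assignment and all designs, Algorithm 2 satisfies $\mathrm{Reg}\le Cm\big(\sqrt{d\bar\ell}+\bar\ell\big)$.*

### 4.3 Optimality

The planted clique conjecture states the following for every $\alpha\in(0,1/2)$. No randomized polynomial-time test distinguishes, with vanishing error, $G(n,1/2)$ from the same graph with a clique planted on $\lceil n^{1/2-\alpha}\rceil$ random vertices. As usual, we allow real arithmetic and Gaussian sampling.

**Theorem 4.** *Assume this conjecture. Fix $\gamma\ge1$ and $\beta>0$, and let $m=\lceil d^\gamma\rceil$ and $X_i=I_d$. No randomized polynomial-time estimator has $\mathrm{Reg}\le m\,d^{1/2-\beta}$ for all large $d$ and all task trees with $\Lambda\le2$.*

So for bounded $\Lambda$ and $d\le m\le\mathrm{poly}(d)$, the worst-case price of an unknown tree in polynomial time is $d^{1/2+o(1)}$ per task. In this exponent, arbitrary designs are no harder than a common orthogonal one. On the instances of Theorem 4, Theorem 2 gives $O(\log d)$ per task, so the barrier is computational.

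## 5. RELATED WORK

The question comes from [14], but answering it needs a different estimator. The TAT penalty is $\sum_h\lambda_h\Omega(W_h)$, where $\Omega$ is the pairwise fusion seminorm and $\lambda_1<\lambda_2<\cdots$. Replacing the layers by $(\sum_hW_h,0,\dots,0)$ preserves the loss and feasibility. It lowers the penalty by at least $\sum_{h\ge2}(\lambda_h-\lambda_1)\Omega(W_h)$. Hence all layers above the first are fully fused at a global minimum. The layerwise restricted eigenvalue assumption of [14] also fails, because a common vector can be moved between layers without changing their sum.

Definition 1 is the Brownian motion tree model [12], used for MTL in [7]. For direct observations of the parameters, Blanchard, Fermanian and Marienwald [3] show that neighboring tasks can be exploited at a cost that vanishes relative to $d$. The closest argument to ours is that of Soloff, Guntuboyina and Jordan [22] for independent samples. They pair an entrywise covariance error with an $\ell_1$ bound for precision matrices whose off-diagonal entries are nonpositive. Lemma 4 uses the same pairing. Arbitrary designs destroy the sign pattern, and Lemma 3 uses ranks instead. Choo et al. [6] bound distances between latent tree Ising models by pairwise marginals.

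For regression, Duan and Wang [8] adapt to clusters under strong convexity. Kong et al. [19] use pairwise statistics to learn separated clusters with isotropic covariates. Kim [18] removes eigenvalue lower bounds for related tasks with outliers, but does not learn a hierarchy. Low-degree barriers for clustering, including the scale $\sqrt d$, appear in [10], and for missing data in [9]. We know of no earlier polynomial-time oracle bound for an unknown tree under arbitrary designs.

The merging rule of Algorithm 2 is in the spirit of [15], and Theorem 2 uses Bellec's aggregation theorem [1]. The reduction in Theorem 4 follows the approach of [2]. It combines Gaussianization [21], random rotation [5], and padding with self-generated groups, similar to [20].

## 6. CONCLUSION AND FUTURE WORK

We showed that a task tree of unknown depth can be learned and used in polynomial time under arbitrary designs. The loss is $\tilde O(\Lambda\sqrt d)$ per task, and the exponent of $d$ is conditionally optimal when $m\ge d$.

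Our results assume Gaussian components and a known noise level, and they concern prediction at the given designs. We have not removed the factor $\Lambda$ for general trees in polynomial time. Theorem 3 removes it for one layer of groups, and extending that result to all trees is the main open problem.

## APPENDIX

We use two standard bounds [4, Example 2.12]. Let $g\sim\mathcal N(0,\Gamma)$, let $M$ be symmetric, and let $t\ge1$. Each of the following holds with probability at least $1-2e^{-t}$:
$$|g^TMg-\operatorname{tr}M\Gamma|\le4t\Vert\Gamma\Vert\,\Vert M\Vert_F,\qquad \Vert g\Vert^2\le2\operatorname{tr}\Gamma+3t\Vert\Gamma\Vert. \tag{6}$$

### A. PROOF OF LEMMA 1

A symmetric nonnegative matrix is a tree matrix if and only if $\Sigma_{ij}\ge\min(\Sigma_{ik},\Sigma_{kj})$ for all $i,j,k$, not necessarily distinct. Necessity is clear. For sufficiency, the relation $\Sigma_{ij}\ge t$ is an equivalence relation on $\{i:\Sigma_{ii}\ge t\}$ for each $t>0$. The classes for all $t$ are nested or disjoint. Let $\tau_V$ be the measure of the set of $t$ for which $V$ is a class. Then $\Sigma=\sum_V\tau_V\mathbf 1_V\mathbf 1_V^T$, which defines a tree.

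Concatenating walks shows that $\Sigma^\lambda$ satisfies this condition. Clearly $\Sigma^\lambda\ge a$ entrywise, so it meets the lower bounds in (3). Any feasible tree matrix $\Sigma'$ also satisfies $\Sigma'\ge a$. Induction along a walk then gives $\Sigma'\ge\Sigma^\lambda$, so $\Sigma^\lambda$ meets the upper bounds too. ∎

### B. PROOF OF LEMMA 2

For $b\notin V$, the entry $\Sigma_{ab}$ has the same value $c_b$ for all $a\in V$. Thus $K_{ab}=X_a(c_bX_b^T)$, and $K_{VV^c}$ factors through $\mathbb R^d$.

For part 2, start with the clade of all tasks. While the current clade contains more than $2|U|/3$ elements of $U$, move to the child that contains more of them. The final clade contains at least $|U|/3$ of them.

For part 3, every final group produced by a split has more than $k/3$ tasks. So there are at most $3m/k$ splits. Each split changes the covariance by a matrix of rank at most $2d$. Hence $Q-Q_{\mathcal G}$ has rank at most $6md/k$, and its norm is at most $1$. ∎

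### C. PROOF OF LEMMA 3

Let $V$ be a clade. From $KQ=I$ we get $Q_{VV^c}=-K_V^{-1}K_{VV^c}Q_{V^c}$, which has rank at most $d$. Therefore
$$(Q^2)_{VV^c}=Q_VQ_{VV^c}+Q_{VV^c}Q_{V^c}$$
has rank at most $2d$. Since $\Vert Q^p\Vert\le1$, we obtain $\Vert(Q^p)_{VV^c}\Vert_F\le\sqrt{2d}$.

Split the tasks down to singletons by Lemma 2. Suppose that $U$ is split into $A\subseteq V$ and $B\subseteq V^c$. The Cauchy–Schwarz inequality gives
$$\sum_{a\in A,\,b\in B}\Vert(Q^p)_{ab}\Vert_F\le\sqrt{|A||B|}\,\sqrt{2d}\le|U|\sqrt d .$$
Every pair of distinct tasks is separated by exactly one split, and every task takes part in $O(\log 2m)$ splits. Finally, each diagonal block has Frobenius norm at most $\sqrt{n_i}\le\sqrt d$. ∎

### D. PROOF OF LEMMA 4

Convexity of $K\mapsto\operatorname{tr}K^{-1}$ gives
$$\operatorname{tr}Q-\operatorname{tr}Q'\le\langle Q^2,K'-K\rangle\le\delta\sum_{i,j}\Vert(Q^2)_{ij}\Vert_F .$$
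Lemma 3 and symmetry prove the first claim.

For the second, let $M=Q'^{1/2}KQ'^{1/2}$. Then
$$(Q-Q')K(Q-Q')=Q'^{1/2}(M+M^{-1}-2I)Q'^{1/2}.$$
The middle factor is positive semidefinite and $Q'\preceq I$. So the trace is at most
$$\operatorname{tr}(M+M^{-1}-2I)=\langle Q-Q',K'-K\rangle\le\delta\sum_{i,j}\big(\Vert Q_{ij}\Vert_F+\Vert Q'_{ij}\Vert_F\big).$$
Now apply Lemma 3 to each tree separately. ∎

### E. PROOF OF THEOREM 1

In this proof, "with high probability" means with probability at least $1-Ce^{-4\ell}$.

**Step 1: the rows set aside.** Let $Q^\flat$ be the inverse covariance of the remaining rows, padded with zeros. By the block inverse formula, $Q-Q^\flat$ lies between $0$ and $I$ and has rank at most $ms$. Since $Q^\flat KQ^\flat=Q^\flat$,
$$\mathbb E\Vert(Q-Q^\flat)y\Vert^2=\operatorname{tr}(Q-Q^\flat)\le ms .$$
It therefore suffices to prove the bound for the remaining rows. From now on $y$, $K$ and $Q$ refer to those rows. Then $\Vert K_{ii}\Vert\le\Lambda$, and positive semidefiniteness gives $\Vert K_G\Vert\le|G|\Lambda$ for every set $G$.

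**Step 2: the learned tree.** The statistic $F_{ij}^2S_{ij}$ is, up to a constant shift, a quadratic form in at most two tasks. Its matrix has Frobenius norm at most $F_{ij}$. By (6) and a union bound, with high probability $F_{ij}|S_{ij}-\Sigma_{ij}|\le C\Lambda\ell$ whenever $F_{ij}>0$.

By Lemma 1, the search then stops at some $\lambda\le C\Lambda\ell$. This proves (5). Equivalently, $\hat\Sigma$ and $\Sigma$ are $\delta$-close, where we fix $\delta=C\Lambda\ell$.

**Step 3: the cost of cutting.** For a fixed set $G$, the vector $(Qy)_G-K_G^{-1}y_G$ is centered Gaussian with covariance $Q_G-K_G^{-1}\preceq I$. Apply (6) with $t=6|G|\ell$, and take a union bound over $G$. With high probability, simultaneously for all partitions $\mathcal G$,
$$\Vert(Q-Q_{\mathcal G})y\Vert^2\le2(\operatorname{tr}Q-\operatorname{tr}Q_{\mathcal G})+Cm\ell. \tag{7}$$

Now let $\mathcal G$ be the partition chosen by the algorithm, and let hats refer to $\hat\Sigma$. Setting the entries between groups to zero in both $\Sigma$ and $\hat\Sigma$ gives two more $\delta$-close tree matrices. Write
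$$\operatorname{tr}(Q-Q_{\mathcal G})=\operatorname{tr}(Q-\hat Q)+\operatorname{tr}(\hat Q-\hat Q_{\mathcal G})+\operatorname{tr}(\hat Q_{\mathcal G}-Q_{\mathcal G}).$$
Lemma 4 bounds the outer terms, and Lemma 2 bounds the middle term by $6md/s$. Together with (7),
$$\Vert(Q-Q_{\mathcal G})y\Vert^2\le C\Lambda m\sqrt d\,\ell^2. \tag{8}$$

**Step 4: reusing the data.** Fix a set $G$ with $k\le s$ tasks. Let $\mathcal K_G$ be the set of covariances of the tree matrices on $G$ that are $\delta$-close to $\Sigma_G$. This set lies in a Frobenius ball of radius $k\delta$. It also lies in a union of at most $(2k)^k$ affine spaces of dimension at most $2k$. Hence it contains an $\eta$-net of size at most $e^{Ck\ell}$, where $\eta=(d\Lambda)^{-1/2}$.

For a net point $K'$, consider the Gaussian vector $(K_G^{-1}-K'^{-1})y_G$. Its covariance has norm at most $\Vert K_G\Vert\le s\Lambda$. By Lemma 4, its covariance has trace at most $C\delta k\sqrt d\,\ell$. Apply (6) with $t=Ck\ell$. With high probability, for all such $G$ and all net points,
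$$\Vert(K_G^{-1}-K'^{-1})y_G\Vert^2\le C\delta k\sqrt d\,\ell+Cs\Lambda k\ell\le C\Lambda k\sqrt d\,\ell^2 .$$

With high probability we also have $\Vert y_i\Vert^2\le Cd\Lambda\ell$ for every $i$. Inversion is $1$-Lipschitz in operator norm on matrices that dominate $I$. Moving from a net point to a point within distance $\eta$ thus changes the vector by squared norm at most $\eta^2\Vert y_G\Vert^2\le Ck\ell$. So the bound holds on all of $\mathcal K_G$, which contains $\hat K_G$ by Step 2. Summing over the groups gives
$$\Vert(Q_{\mathcal G}-\hat Q_{\mathcal G})y\Vert^2\le C\Lambda m\sqrt d\,\ell^2. \tag{9}$$

**Step 5: the expectation.** We have $\hat f-f^\circ=(Q-\hat Q_{\mathcal G})y$, so (8) and (9) bound the loss with high probability. The loss never exceeds $\Vert y\Vert^2$, and $\mathbb E\Vert y\Vert^4\le3(md\Lambda)^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $O(1)$. ∎

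### F. PROOF OF THEOREM 2

We use [1, Theorem 2.1]. Given $y\sim\mathcal N(f,I)$ and $M\ge2$ affine estimators whose linear parts have norm at most $1$, a convex quadratic program in $M$ variables yields an estimator whose risk exceeds the smallest of their risks by at most $60\log M$.

Round every edge length of a tree on a set $G$ up to a multiple of $\bar\tau/(\bar\Lambda m^2d)$. The new covariance satisfies $K_G\preceq K'\preceq K_G+(2/d)I$. Since $K'^{-1}K_GK'^{-1}\preceq K'^{-1}$,
$$\mathbb E\Vert(K_G^{-1}-K'^{-1})y_G\Vert^2\le\operatorname{tr}(K_G^{-1}-K'^{-1})\le2|G|. \tag{10}$$
There are at most $e^{C|G|\bar\ell}$ rounded trees on $G$. Aggregating the estimators $y-K'^{-1}y$ over all rounded trees on the $m$ tasks proves the second claim.

For the first claim, aggregate separately for each task $i$. The candidates are $(y_G-K'^{-1}y_G)_i$, for all $G\ni i$ with $|G|\le k$ and all rounded trees on $G$. Conditionally on the parameters and the other tasks' noise, they are affine in $y_i$, with linear parts between $0$ and $I$. So aggregation costs $Ck\bar\ell$ per task.

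Compare with the candidates obtained by cutting the true tree as in Lemma 2. Cutting costs $\mathbb E\Vert(Q-Q_{\mathcal G})y\Vert^2=\operatorname{tr}(Q-Q_{\mathcal G})\le6md/k$. By (10), rounding costs at most a further $2m$. ∎

### G. PROOF OF THEOREM 3

Fix disjoint sets $A,B$, each inside a true group. Let $k=|A|+|B|$, and let $R$ be the likelihood ratio in Algorithm 2. There are at most $(2m)^k$ such pairs for each $k$, so events of probability $e^{-6k\bar\ell}$ can be excluded simultaneously.

If $A$ and $B$ lie in different groups, then $\mathbb ER=1$. By Markov's inequality, we may assume that $\log R\le6k\bar\ell$ for all such pairs. By induction, every part then stays inside a true group.

If they lie in the same group, let $\rho_j$ be the singular values of $K_A^{-1/2}K_{AB}K_B^{-1/2}$. A Gaussian integral gives
$$\mathbb ER^{-1/2}=\prod_j\frac{(1-\rho_j^2)^{1/4}}{(1-\rho_j^2/4)^{1/2}}\le\exp\Big(-\frac18\sum_j\rho_j^2\Big).$$
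So we may also assume that $\log R\ge\frac14\sum_j\rho_j^2-12k\bar\ell$. Any two final parts of one group therefore satisfy $\sum_j\rho_j^2\le72k\bar\ell$.

Consider a true group with $n$ tasks. Let $K$ be its covariance, and let $K_0$ be the block diagonal restriction of $K$ to the final parts. Put $Z=K_0^{-1/2}(K-K_0)K_0^{-1/2}$. Then $\operatorname{tr}Z=0$ and $\Vert Z\Vert_F^2\le144n^2\bar\ell$.

The matrix $K-K_0$ is a positive semidefinite matrix of rank at most $d$ minus its block diagonal part. So $Z$ has at most $d$ positive eigenvalues, and its eigenvalues $z_j$ satisfy
$$\sum_{z_j<0}|z_j|=\sum_{z_j>0}z_j\le12n\sqrt{d\bar\ell}.$$
Since $K\succeq I$, we have $K_0^{-1}\preceq I+Z$. In an eigenbasis of $Z$, this yields
$$\operatorname{tr}(K^{-1}-K_0^{-1})=\sum_j(K_0^{-1})_{jj}\frac{-z_j}{1+z_j}\le\sum_{z_j<0}|z_j| .$$
Sum over the true groups and apply (7) with $\bar\ell$; its proof used only $K\succeq I$. The excluded events have probability at most $Ce^{-4\bar\ell}$ and contribute $O(1)$, as in Step 5 of Appendix E. ∎

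### H. PROOF OF THEOREM 4

Suppose that such an estimator exists. We may take $\beta\le1/2$, and we set $\alpha=\beta/4$.

Given a graph on $n$ vertices, let $d=\lfloor4n/5\rfloor$ and $p=n-d$. Take the $p\times d$ adjacency block between the first $p$ vertices and the others. A planted clique gives an all-ones submatrix on a row set $P$ and a column set $P'$. With probability $1-o(1)$, their sizes $k,k'$ lie between $n^{1/2-\alpha}/10$ and $n^{1/2-\alpha}$. We run the construction below for every pair $(k,k')$ in this range, and first analyze the correct pair in the planted case.

**Gaussianization.** Let $\tau=ck'/(d\log d)$ for a small constant $c$. Draw $\chi^2\sim\chi_d^2$ and set $\mu=\chi\sqrt{\tau/k'}$. With probability $1-o(1)$, we have $\mu^2\le4c/\log d$; otherwise we abort the run.

Let $\varphi_\mu$ be the density of $\mathcal N(\mu,1)$. Let $g_1$ be $\varphi_\mu$ conditioned on $\{\varphi_\mu\le1.5\varphi_0\}$, and let $g_0=2\varphi_0-g_1$. For small $c$, the conditioning removes mass at most $d^{-3}$, so $g_0$ is a density. Replace each matrix entry $b\in\{0,1\}$ by a draw from $g_b$. Fair bits become $\mathcal N(0,1)$, and planted entries become $\mathcal N(\mu,1)$, up to a total variation error of $o(1)$ overall.

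Multiply the matrix on the right by a uniformly random orthogonal matrix. The resulting matrix $Y_0$ has rows $y_j=\mathbf 1\{j\in P\}v+\epsilon_j$, where $v\sim\mathcal N(0,\tau I_d)$ is independent of the standard Gaussian noise.

**Padding.** Let $g=\lfloor m/(2k)\rfloor$. Append $g-1$ independent groups of $k$ rows, each distributed like the group $P$. Add pure noise rows until there are $m$ rows, and permute all rows at random. These data follow a task tree with $\Lambda\le2$. Given the data and the unordered groups, $P$ is uniform among the $g$ groups.

Run the estimator. Its expected squared distance to the oracle, summed over $P$, is at most $md^{1/2-\beta}/g\le3kd^{1/2-\beta}$.

**Recovering the rows.** For $i\in P$, the oracle returns $\tau z/(1+k\tau)$, where $z=\sum_{j\in P}y_j$. Put $\hat z_i=(1+k\tau)\hat w_i/\tau$. We have $k\tau\le1$, and $\tau^2kd$ has order $d^{1/2-3\alpha}/\log^2d$, which is much larger than $d^{1/2-\beta}$. By Markov's inequality, with probability $1-o(1)$ some $i\in P$ has $\Vert\hat z_i-z\Vert^2=o(kd)$.

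By standard Gaussian concentration, with probability $1-o(1)$ we also have $\Vert Y_0\Vert=O(\sqrt d)$ and
$$\langle y_j,z\rangle=d(1+k\tau)\mathbf 1\{j\in P\}+O\big(\sqrt{kd\log d}\big)\quad\text{for all }j\le p .$$
The error term is $o(d)$, and $\Vert Y_0(\hat z_i-z)\Vert^2=o(kd^2)$. Hence the set $\hat P_i=\{j\le p:\langle y_j,\hat z_i\rangle\ge d/2\}$ differs from $P$ in $o(k)$ elements.

**The test.** Accept if, in some run and for some $i\le p$, we have $|\hat P_i|\ge k/2$ and at least $k'$ columns of the original block contain $90\%$ ones on the rows $\hat P_i$. A planted graph is accepted with probability $1-o(1)$.

For $G(n,1/2)$, Hoeffding's inequality bounds the probability that any such submatrix exists by
$$\sum_{k,k'}\ \sum_{a\ge k/2}d^{\,a+k'}e^{-0.32\,ak'}=o(1).$$
This contradicts the conjecture. ∎
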